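\documentclass[11pt,reqno]{amsart}

\usepackage[margin=25mm,a4paper]{geometry}
\usepackage{mathtools}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\pr}{\mathbf P}
\newcommand{\ex}{\mathbf E}
\newcommand{\ind}{\mathds 1}
\newcommand{\FF}{\mathcal F}

\begin{document}
\title[Distance between CIR and squared Bessel processes]{Distance between Cox--Ingersoll--Ross and squared Bessel processes: a short proof under the Feller condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mishura, Ralchenko and Kushnirenko stated an explicit bound for the $L_1$ distance between two Cox--Ingersoll--Ross (CIR) or squared Bessel processes that share the initial value and the driving Brownian motion. We give a short proof of this bound under their standing assumption, the Feller condition $2a\ge\sigma^2$, and we remove its exponential factor. The proof uses the comparison theorem and the It\^o formula for one solution of the heat equation. It needs neither the Yamada--Watanabe approximation nor the Gr\"onwall inequality. Without the Feller condition, we obtain the same estimate with the diffusion term multiplied by~$4$.
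\end{abstract}
\maketitle

\section{Introduction}

\subsection{Historical background}
The equation $dX_t=(a-bX_t)\,dt+\sigma\sqrt{X_t}\,dW_t$ was proposed as a model of interest rates by Cox, Ingersoll and Ross \cite{CIR85}. Its solution is ergodic for $b>0$, and at $b=0$ it turns into a squared Bessel process. The square root is not Lipschitz, so the dependence of the solution on the coefficients is usually studied by the smoothing method of Yamada and Watanabe \cite{YW}. Convergence of the coefficients implies convergence of the solutions in $L_1$ \cite{MPS09}, but general estimates for diffusion coefficients of H\"older order $1/2$, such as \cite[Lemma~3.1]{HT}, give only a logarithmic rate.

For the CIR equation, Mishura, Ralchenko and Kushnirenko \cite[Theorem~4.1]{MRK} stated a bound that is linear in the differences of the coefficients. It is the basis of their results on the approximation of a squared Bessel process by CIR processes. Their argument, the only earlier one known to us, combines an auxiliary process, the Yamada--Watanabe functions and the Gr\"onwall inequality. In the arXiv version, one of its intermediate inequalities is incorrect; see Remark~\ref{rem:gap}.

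\subsection{Overview of the results and of the method}
We prove both parts of \cite[Theorem~4.1]{MRK} with the same constants and without the factor $e^{b_nT}$. The equations are assumed to satisfy $2a\ge\sigma^2$, the condition imposed in \cite[Section~2]{MRK} for the rest of that paper.

A change of the drift is easy to handle: it produces ordered solutions, whose $L_1$ distance is the difference of their means. This observation is standard; compare \cite[Lemma~1]{HH}, where the initial value is varied. For a change of $\sigma$ we write
\[
Y_0-Y_1=\bigl(\sqrt{Y_0}+\sqrt{Y_1}\bigr)\bigl(\sqrt{Y_0}-\sqrt{Y_1}\bigr).
\]
If $Y_0$ and $Y_1$ are squared Bessel processes with the same drift and with dimensions greater than one, then the left-hand side is a martingale, the first factor is a submartingale, and the second factor has a deterministic quadratic variation. These three properties permit a comparison with a Gaussian variable.

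The tools are classical. Comparison of convex means of diffusions goes back to Hajek \cite{Hajek}. Inserting one process into the backward equation of another is the method of \cite{EJS}, see also \cite{BR}. The homogeneous form of our test function is the change of num\'eraire familiar from \cite{Margrabe}. Our contribution is to apply these ideas to the above factorization.

As a supplement, we treat arbitrary $a,\sigma>0$ at the price of a factor $4$ in the diffusion term. We do not prove that this factor can be removed outside the Feller condition.

\subsection{Structure of the paper}
Section~\ref{sec:prelim} recalls standard properties of the processes. Section~\ref{sec:bessel} deals with two squared Bessel processes. In Section~\ref{sec:distance} we deduce the main theorem and then discuss the earlier proof and the case without the Feller condition. The appendix states the known equation for the square root of a squared Bessel process.

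\section{Preliminaries}
\label{sec:prelim}
Let $W$ be a Wiener process on a probability space $(\Omega,\FF,\pr)$. For $x_0,a,\sigma>0$ and $b\ge0$, the equation
\begin{equation}\label{CIR}
X(t)=x_0+\int_0^t\bigl(a-bX(s)\bigr)\,ds+\sigma\int_0^t\sqrt{X(s)}\,dW_s
\end{equation}
has a unique strong solution $X^{a,b,\sigma}$. It is non-negative, and $\ex\sup_{s\le t}X(s)^2<\infty$ because the coefficients grow at most linearly. We write $Y^{a,\sigma}=X^{a,0,\sigma}$ for the squared Bessel process.

\subsection{Mean value and comparison}
Taking expectations in \eqref{CIR} gives
\begin{equation}\label{mean}
\ex X^{a,b,\sigma}(t)=x_0e^{-bt}+a\beta(t),
\qquad \beta(t)\coloneqq\int_0^te^{-bs}\,ds .
\end{equation}
By the comparison theorem \cite[Chapter~5, Proposition~2.18]{KS}, for fixed $\sigma$ and $W$ the solution of \eqref{CIR} is a.s.\ non-decreasing in $x_0$ and $a$, and non-increasing in $b$. In particular,
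\begin{equation}\label{a-change}
\ex\bigl\lvert Y^{a,\sigma}(t)-Y^{a',\sigma}(t)\bigr\rvert=\abs{a-a'}t .
\end{equation}

\subsection{Time change}
Put $r(t)=\int_0^te^{bs}\,ds=e^{bt}\beta(t)$, and define a Wiener process $B$ by $B_{r(t)}=\int_0^te^{bs/2}\,dW_s$. Equation \eqref{CIR} is equivalent to
$d\bigl(e^{bt}X(t)\bigr)=a\,dr(t)+\sigma\sqrt{e^{bt}X(t)}\,dB_{r(t)}$.
This gives the well-known representation
\begin{equation}\label{timechange}
X^{a,b,\sigma}(t)=e^{-bt}\,Y^{a,\sigma}\bigl(r(t)\bigr),
\end{equation}
in which $Y^{a,\sigma}$ is driven by $B$. Note that $B$ does not depend on $a$ or $\sigma$.

\section{Distance between two squared Bessel processes}
\label{sec:bessel}

We begin with the Gaussian comparison.

\begin{lemma}\label{l:gauss}
Let $S$ and $U$ be continuous semimartingales with $U_0=0$ and $\langle U\rangle_t=\theta^2t$, where $\theta>0$. Assume that $S$ is a non-negative submartingale and $SU$ is a supermartingale, both with square-integrable martingale parts. Then, for any $T>0$,
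\[
\ex(S_TU_T)^+\le\frac{\theta}{\sqrt{2\pi}}\int_0^T\frac{\ex S_t}{2\sqrt{T-t}}\,dt .
\]
\end{lemma}

\begin{proof}
For $t<T$, let $k(t,u)=\ex(u+g_t)^+$, where $g_t$ is a centered Gaussian variable with variance $\theta^2(T-t)$. Put $c(t)=\ex g_t^+=\theta\sqrt{(T-t)/(2\pi)}$. Then
\[
k\ge u^+,\qquad 0\le k_u\le1,\qquad 0\le k-uk_u=\ex\bigl[g_t\ind_{g_t>-u}\bigr]\le c(t).
\]
Since $k_t+\frac12\theta^2k_{uu}=0$, the It\^o formula gives $dk(t,U_t)=k_u\,dU_t$. By the product rule,
\[
d\bigl(S_tk(t,U_t)\bigr)
=k\,dS_t+k_u\bigl(S_t\,dU_t+d\langle S,U\rangle_t\bigr)
=(k-U_tk_u)\,dS_t+k_u\,d(S_tU_t).
\]
The last two integrands are bounded, so the martingale parts contribute zero to the expectation. The drift of $S$ is non-decreasing and that of $SU$ is non-increasing. Hence, for $t<T$,
\[
\ex(S_tU_t)^+\le\ex\bigl[S_tk(t,U_t)\bigr]
\le c(0)\,\ex S_0+\int_0^Tc(s)\,d(\ex S_s)
=-\int_0^Tc'(s)\,\ex S_s\,ds .
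\]
Let $t\uparrow T$ and apply Fatou's lemma.
\end{proof}

\begin{proposition}\label{p:bessel}
Let $Y_i=Y^{a_i,\sigma_i}$, where $2a_i\ge\sigma_i^2$, $i=0,1$. Then, for any $T>0$,
\begin{equation}\label{BESbound}
\ex\abs{Y_1(T)-Y_0(T)}\le\abs{a_1-a_0}T+\abs{\sigma_1-\sigma_0}\Bigl(x_0T+\frac{a_0}2T^2\Bigr)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{a-change}, we may assume that $\sigma_1\ne\sigma_0$. If $\sigma_1^2<4a_0$, we use \eqref{a-change} and the triangle inequality to replace $a_1$ by $a_0$. This leaves the two cases below. In both of them $\alpha_i\coloneqq a_i-\sigma_i^2/4>0$ for $i=0,1$, so by Theorem~\ref{th:root} the processes $V_i=\sqrt{Y_i}$ are submartingales with
\[
dV_i=\frac{\alpha_i}{2V_i}\,dt+\frac{\sigma_i}2\,dW .
\]
We apply Lemma~\ref{l:gauss} with $U=V_0-V_1$, $\theta=\abs{\sigma_1-\sigma_0}/2$ and the following $S$.

\emph{Case 1: $\sigma_1^2<4a_0$ and $a_1=a_0$.} Take $S=V_0+V_1$. Then $SU=Y_0-Y_1$ is a martingale.

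\emph{Case 2: $4a_0\le\sigma_1^2\le2a_1$.} Take $S=2V_0$. Here $\sigma_1>\sigma_0$ and $\alpha_1\ge\sigma_1^2/4\ge a_0>\alpha_0$, so the drift coefficient of $V_0V_1$ is
\[
\frac{\alpha_1V_0}{2V_1}+\frac{\alpha_0V_1}{2V_0}+\frac{\sigma_0\sigma_1}4
\ge\sqrt{\alpha_0\alpha_1}+\frac{\sigma_0\sigma_1}4\ge a_0 .
\]
Therefore $SU=2(Y_0-V_0V_1)=Y_0-Y_1+U^2$ is a supermartingale.

In either case $Y_0-Y_1\le SU$ and $\ex S_t\le2\sqrt{x_0+a_0t}$. The martingale parts are square-integrable, because the diffusion coefficient of $S$ is constant and that of $SU$ is linear in $V_0,V_1$. The lemma and the Cauchy--Schwarz inequality for the measure $dt/(2\sqrt{T-t})$ give
\begin{align*}
2\,\ex\bigl(Y_0(T)-Y_1(T)\bigr)^+
&\le\abs{\sigma_1-\sigma_0}\sqrt{\frac2\pi}\int_0^T\frac{\sqrt{x_0+a_0t}}{2\sqrt{T-t}}\,dt\\
&\le\abs{\sigma_1-\sigma_0}\Bigl(\frac2\pi\,x_0T+\frac4{3\pi}\,a_0T^2\Bigr)^{1/2}.
\end{align*}
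Since $\frac2\pi<1$, $\frac4{3\pi}<\frac12$ and $\abs{Y_1-Y_0}=(Y_1-Y_0)+2(Y_0-Y_1)^+$, we obtain \eqref{BESbound}.
\end{proof}

\section{Distance between CIR and squared Bessel processes}
\label{sec:distance}

Let $X_n=X^{a_n,b_n,\sigma_n}$, $n\ge0$, where $a_n,\sigma_n>0$ and $b_n\ge0$. All these processes start from $x_0$ and are driven by $W$. Define $A(T)\ge0$ by
\[
A^2(T)\coloneqq\int_0^T\ex X_0(s)\,ds=
\begin{dcases}
\frac1{b_0}\Bigl(x_0-\frac{a_0}{b_0}\Bigr)\bigl(1-e^{-b_0T}\bigr)+\frac{a_0}{b_0}T, & b_0>0,\\
x_0T+\frac{a_0}2T^2, & b_0=0.
\end{dcases}
\]

\begin{theorem}\label{th:main}
Let $2a_0\ge\sigma_0^2$ and $2a_n\ge\sigma_n^2$. Then, for any $T>0$,
\begin{equation}\label{main}
\sup_{t\in[0,T]}\ex\abs{X_n(t)-X_0(t)}
\le\abs{a_n-a_0}T+\abs{b_n-b_0}A^2(T)+\abs{\sigma_n-\sigma_0}A(T).
\end{equation}
\end{theorem}

\begin{remark}
In \cite{MRK}, the function $A$ is denoted by $A_0$ if $b_0>0$ and by $B_0$ if $b_0=0$. Parts $(i)$ and $(ii)$ of \cite[Theorem~4.1]{MRK} are these two cases of \eqref{main}, with the right-hand side multiplied by $e^{b_nT}\ge1$.
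\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $b=\max\{b_0,b_n\}$, and let $\beta$ and $r$ correspond to this $b$. For $i\in\{0,n\}$ put $Z_i=X^{a_i,b,\sigma_i}$. By comparison, $Z_i\le X_i$. Hence
\[
x_0r(t)+\frac{a_0}2r^2(t)=\int_0^t\bigl(x_0+a_0r(s)\bigr)e^{bs}\,ds
=\int_0^te^{2bs}\,\ex Z_0(s)\,ds\le e^{2bt}A^2(t),
\]
and \eqref{timechange} together with Proposition~\ref{p:bessel} yields
\begin{equation}\label{step1}
\ex\abs{Z_n(t)-Z_0(t)}\le\abs{a_n-a_0}\beta(t)+\abs{\sigma_n-\sigma_0}A(t).
\end{equation}

Next, \eqref{mean} gives $\ex Z_i(s)\le\ex X_0(s)+\abs{a_n-a_0}\beta(s)$. Using $Z_i\le X_i$ again, we get
\begin{equation}\label{step2}
\begin{split}
\ex\abs{X_i(t)-Z_i(t)}
&=\int_0^t\ex\bigl(bZ_i(s)-b_iX_i(s)\bigr)\,ds
\le(b-b_i)\int_0^t\ex Z_i(s)\,ds\\
&\le(b-b_i)\Bigl(A^2(t)+\abs{a_n-a_0}\int_0^t\beta(s)\,ds\Bigr).
\end{split}
\end{equation}
Add \eqref{step1} and the two inequalities \eqref{step2}. Since
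\[
(b-b_0)+(b-b_n)=\abs{b_n-b_0}\le b
\quad\text{and}\quad
\beta(t)+b\int_0^t\beta(s)\,ds=t,
\]
the sum is at most $\abs{a_n-a_0}t+\abs{b_n-b_0}A^2(t)+\abs{\sigma_n-\sigma_0}A(t)$. This expression is non-decreasing in $t$, and \eqref{main} follows.
\end{proof}

\begin{remark}\label{rem:gap}
The proof in the arXiv version of \cite{MRK} introduces
\[
\widetilde X_n(t)=x_0+\int_0^t\bigl(a_n-b_nX_0(s)\bigr)\,ds+\sigma_n\int_0^t\sqrt{X_0(s)}\,dW_s
\]
and applies the It\^o formula to $\varphi_m(X_n-\widetilde X_n)$, where $\varphi_m$ are the Yamada--Watanabe functions. However, the derivatives of $\varphi_m$ are evaluated there at $X_n-X_0$ instead of $X_n-\widetilde X_n$. The resulting inequality
\[
\ex\bigl\lvert X_n(t)-\widetilde X_n(t)\bigr\rvert\le b_n\int_0^t\ex\abs{X_n(s)-X_0(s)}\,ds
\]
fails in general. For $b_n=b_0=0$ it says that $\int_0^t\bigl(\sqrt{X_n(s)}-\sqrt{X_0(s)}\bigr)\,dW_s=0$ for all $t$. Then $X_n=X_0$, which is impossible if $(a_n,\sigma_n)\ne(a_0,\sigma_0)$. Theorem~\ref{th:main} shows that, under the standing assumption of \cite{MRK}, the final bound is nevertheless correct.
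\end{remark}

The last statement is not needed for Theorem~\ref{th:main}. It shows that the linear rate persists when the processes can reach zero.

\begin{proposition}\label{p:general}
For arbitrary $a_0,a_n,\sigma_0,\sigma_n>0$ and $b_0,b_n\ge0$, the bound \eqref{main} holds with its last term replaced by $4\abs{\sigma_n-\sigma_0}A(T)$.
\end{proposition}

\begin{proof}
The Feller condition entered the proof of Theorem~\ref{th:main} only through \eqref{BESbound}. In view of \eqref{a-change}, it suffices to prove \eqref{BESbound}, with the extra factor $4$, for $a_1=a_0$. By symmetry, let $\sigma_1>\sigma_0$.

The process $(\sigma_0/\sigma_1)^2Y_1$ solves \eqref{CIR} with $b=0$ and $\sigma=\sigma_0$, and it has a smaller initial value and a smaller drift than $Y_0$. Hence $(\sigma_0/\sigma_1)^2Y_1\le Y_0$. On the set $\{Y_1>Y_0\}$, the diffusion coefficient $\xi$ of the martingale $D=Y_1-Y_0$ therefore satisfies
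\[
0\le\xi=\sigma_1\sqrt{Y_1}-\sigma_0\sqrt{Y_0}
\le\Bigl(\sigma_1-\frac{\sigma_0^2}{\sigma_1}\Bigr)\sqrt{Y_1}
\le2(\sigma_1-\sigma_0)\sqrt{Y_1}.
\]
The It\^o formula applies to $(u^+)^2$, whose derivative is Lipschitz, and gives
\[
\ex\bigl(D_T^+\bigr)^2=\ex\int_0^T\ind_{D_t>0}\,\xi_t^2\,dt
\le4(\sigma_1-\sigma_0)^2\Bigl(x_0T+\frac{a_0}2T^2\Bigr).
\]
Finally, $\ex D_T=0$, so $\ex\abs{D_T}=2\,\ex D_T^+\le2\bigl(\ex(D_T^+)^2\bigr)^{1/2}$.
\end{proof}

\section{Appendix}

\subsection{Equation for the square root of a squared Bessel process}
The following result is the classical equation of a Bessel process of dimension $4a/\sigma^2>1$, see \cite[Chapter~XI]{RY}. For $2a\ge\sigma^2$ the process is strictly positive, and the equation is just the It\^o formula. The form used here is the case $b=0$ of \cite[Theorem~4.1]{MPY}, which restates a result of \cite{MY}.

\begin{theorem}\label{th:root}
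Let $Y=Y^{a,\sigma}$ with $4a>\sigma^2$. Then, with probability one, for all $t\ge0$ we have $\int_0^tY(s)^{-1/2}\,ds<\infty$ and
\[
\sqrt{Y(t)}=\sqrt{x_0}+\frac12\Bigl(a-\frac{\sigma^2}4\Bigr)\int_0^t\frac{ds}{\sqrt{Y(s)}}+\frac\sigma2W_t .
\]
\end{theorem}

\end{document}
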